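\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bG}{\overline{G}}
\newcommand{\bM}{\overline{\mathcal{M}}_N}
\newcommand{\hG}{\widehat{G}_n}

\title{\bf A Short Proof of the Sample Complexity Bound\\ for Sigmoid Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

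\begin{document}
\maketitle

\begin{abstract}
Sigmoid self-attention can be viewed as a mixture of experts with quadratic scores. The main theorem of Yan, Nguyen, Akbarian, Ho and Rinaldo states that, in the dense regime of this model, the regression error dominates a Voronoi loss between parameters, so that least squares estimates the experts at the rate $\sqrt{\log(n)/n}$. We give a self-contained proof in about a page, using one exponential moment and one compactness argument. It needs no empirical process theorem and no identifiability theorem for the mixture. The original identifiability condition cannot be met as printed, so we work with a local version that can. The resulting statement carries two provisos, and we show by examples that neither can be dropped.
\end{abstract}

\section{Introduction}

Self-attention, the central operation of the Transformer \cite{vaswani}, usually weights tokens by a softmax. An entrywise sigmoid is a cheaper alternative in which the weights do not compete \cite{ramapuram}. Yan et al.\ \cite{yan} compare the two by treating an attention head as a mixture of experts (MoE) and asking how many samples are needed to estimate the experts within an error $\epsilon$. The advantage announced in their title comes from their Theorem~3, on the dense regime. It has two parts: an \emph{inverse bound}, which controls the parameter error by the regression error, and the resulting sample complexity $\cO(\epsilon^{-2})$, up to a logarithm.

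\textbf{Contributions.} Our aim is a simpler proof of that theorem (see Table~\ref{tab}).

\emph{1. A short proof.} For the inverse bound, we cover the set of \emph{all} parameters that represent the target function. This removes the need to prove that the set is a single point up to labelling. For the regression rate, a Chernoff bound on one net replaces bracketing entropy and chaining. Both tools are classical, and Appendix~\ref{app:related} gives credit for them. The whole proof is Appendix~\ref{app:proofs}. It treats fully and partially quadratic scores together, and so it also covers Theorem~5 of \cite{yan}.

\emph{2. The scope of the theorem.} Taken literally, Theorem~3 of \cite{yan} holds vacuously. Once its hypothesis is restricted so that it can be met, the inverse bound needs the target not to be a mixture of too few experts, and the rate needs a growth condition when the fitted class excludes the truth. Section~\ref{sec:main} makes this precise. Appendix~\ref{app:additional}, which the main proof does not use, gives the counterexamples, verifies our hypothesis for polynomial experts, and applies the same method to the sparse regime.

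\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\small
\begin{tabular}{@{}lp{6.1cm}p{5.4cm}@{}}
\toprule
Step & Yan et al.\ \cite{yan} & This paper\\
\midrule
Regression rate & Brackets, an entropy integral and a theorem of van de Geer; stated without proof in the dense regime & One exponential moment on one net\\
Local bound & Contradiction sequence, analysis of each Taylor coefficient, Fatou's lemma & An injective linear map in finite dimension is bounded below\\
Global bound & A second contradiction sequence and a separate identifiability proposition & A finite cover of the zero set\\
\bottomrule
\end{tabular}
\end{table}

\section{Background: Self-Attention and MoEs}

Let $\sigma(z)=(1+e^{-z})^{-1}$. Given tokens $x_1,\dots,x_N$, written as row vectors, the $i$-th output of a sigmoid attention head is
\[
\sum_{j=1}^N\sigma\big(x_iW_QW_K^\top x_j^\top/\sqrt{d_k}\big)\,x_jW_V .
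\]
As a function of the concatenated tokens, each summand is a linear expert multiplied by the sigmoid of a quadratic form \cite{akbarian,yan}. This motivates the following model.

\section{Problem Setup}\label{sec:setup}

A component has a parameter $\theta=(A,b,c,\eta)\in\Theta$ and an output
\[
F(x;\theta)=\sigma(x^\top Ax+b^\top x+c)\,\cE(x,\eta),\qquad x\in\R^d,\quad \eta\in\R^q .
\]
The argument of $\sigma$ is the \emph{score}, and $\omega=(A,b,\eta)$ is the \emph{atom}. We take $A$ symmetric, since only its symmetric part enters $F$. For the partially quadratic score, delete $b$ throughout.

A \emph{mixture} is a list $G=(\theta_1,\dots,\theta_k)$, with regression function $f_G=\sum_iF(\cdot\,;\theta_i)$. In \cite{yan} it is recorded as the measure $\sum_i\sigma(c_i)\delta_{\omega_i}$. The mixtures with at most $N$ components form the disjoint union $\cM_N=\Theta\sqcup\Theta^2\sqcup\dots\sqcup\Theta^N$. We observe $n\ge2$ independent copies $(X_i,Y_i)$ of
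\[
Y=f_{G_*}(X)+\varepsilon ,
\]
where $X\sim\mu$, the noise $\varepsilon\sim\mathcal N(0,\nu)$ is independent of $X$, and $G_*$ has $N^*<N$ components.

We keep the standing assumptions used in \cite[Appendix~B.1]{yan}. The set $\Theta$ is compact and $\mu$ has bounded support. On a neighbourhood of the admissible values of $\eta$, the expert $\cE$ is bounded and Lipschitz in $\eta$, uniformly in $x$. Hence $\cM_N$ is compact, and $f_G(x)$ is bounded and Lipschitz in $G$ on each $\Theta^k$, uniformly in $x$.

\textbf{Notation.} The symbol $\|\cdot\|$ is the $L^2(\mu)$ norm of a function and the Euclidean norm of a vector or matrix. We put $|\theta|=\|A\|+\|b\|+|c|+\|\eta\|$ and $|G|=\sum_i|\theta_i|$. Constants in $\lesssim$ and $\cO$ may depend on the model and the target, but not on $n$ or on the variable mixture $G$.

\textbf{Least squares estimation.} For a compact class $\cK\subseteq\cM_N$, let $\hG$ be a measurable minimizer over $G\in\cK$ of $\sum_{i}(Y_i-f_G(X_i))^2$. The estimator defined in \cite{yan} has $\cK=\cM_N$.

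\begin{proposition}\label{prop:rate}
Suppose that $\bG\in\cK$ and $\gamma>0$ satisfy
\begin{equation}\label{eq:growth}
\|f_G-f_{G_*}\|^2-\|f_{\bG}-f_{G_*}\|^2\ \ge\ \gamma\,\|f_G-f_{\bG}\|^2\qquad\text{for all }G\in\cK .
\end{equation}
Then $\E\|f_{\hG}-f_{\bG}\|^2\lesssim\log(n)/n$.
\end{proposition}

See Appendix~\ref{app:rate} for the proof. For $\cK=\cM_N$ nothing is being assumed, because \eqref{eq:growth} is an identity when $\bG=G_*$ and $\gamma=1$.

\section{Sample Complexity of Sigmoid Self-Attention}\label{sec:main}

We now pass from the regression function to the parameters.

\begin{definition}[Weak identifiability at a mixture]\label{def:weak}
The expert $\cE$ is weakly identifiable at $H=(\theta_1,\dots,\theta_k)$ if the atoms of $H$ are distinct, $\cE(x,\cdot)$ is differentiable at $\eta_1,\dots,\eta_k$ for $\mu$-almost every $x$, and the first partial derivatives of $F$ in $\theta$, taken at $\theta_1,\dots,\theta_k$, form a linearly independent family in $L^2(\mu)$.
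\end{definition}

Definition~2 of \cite{yan} requires this independence at every list of distinct parameters. No expert meets that requirement: at $(0,0,0,\eta)$ and at $(0,0,1,\eta)$, the derivative $\partial F/\partial c$ is a multiple of $\cE(\cdot,\eta)$. The printed theorem is therefore vacuously true. We do not offer this remark as a proof. We read the condition of \cite{yan} as restricted to parameters in $\Theta$, and we use it only at the mixtures that represent the target.

\textbf{Examples.} Polynomial experts $(\alpha^\top x+\beta)^p$, including linear ones, satisfy the hypothesis of Theorem~\ref{thm:main} at $G_*$ on explicit parameter sets with nonempty interior; see Corollary~\ref{cor:poly}.

\textbf{Voronoi loss.} For mixtures $G=(\theta_i)$ and $H=(\theta'_j)$ with atoms $\omega_i$ and $\omega'_j$, the loss of \cite{yan} is
\[
\cL_3(G,H)=\sum_j\sum_{i\in\cA_j}|\theta_i-\theta'_j|,\qquad
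\cA_j=\big\{i:\|\omega_i-\omega'_j\|\le\|\omega_i-\omega'_\ell\|\text{ for all }\ell\big\}.
\]
We write $\cZ(\bG)=\{H\in\cM_N:\|f_H-f_{\bG}\|=0\}$ for the set of representations of $f_{\bG}$.

\begin{theorem}\label{thm:main}
Let $\bG\in\cM_N$, and let $\cE$ be weakly identifiable at every $H\in\cZ(\bG)$.
\begin{enumerate}
\item[(a)] For all $G\in\cM_N$,
\[
\|f_G-f_{\bG}\|\ \gtrsim\ \inf_{H\in\cZ(\bG)}\cL_3(G,H).
\]
\item[(b)] If $\bG\in\cK$ satisfies \eqref{eq:growth}, and in particular if $\cK=\cM_N$ and $\bG=G_*$, then
\[
\inf_{H\in\cZ(\bG)}\cL_3(\hG,H)=\cO_P\big(\sqrt{\log(n)/n}\big).
\]
\item[(c)] Let such targets $\bG$ range over a compact set $\mathcal S$, with each $\cZ(\bG)$ consisting of the relabellings of $\bG$. Suppose that, for each $\eta$ and almost every $x$, the function $\cE(x,\cdot)$ is $C^1$ near $\eta$. Then one constant in (a) serves all $\bG\in\mathcal S$.
\end{enumerate}
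\end{theorem}

See Appendix~\ref{app:main} for the proof. Theorem~3 of \cite{yan} concerns the targets in
\[
\bM=\operatorname*{arg\,min}_{G\in\cM_N\setminus\cM_{N^*}}\|f_G-f_{G_*}\| ,
\]
which are there taken to have $N$ distinct atoms. The two statements compare as follows.

\emph{(i) The inverse bound.} The proof in \cite[Appendix~B.4]{yan} fixes $\bG\in\bM$ and aims at $\|f_G-f_{\bG}\|\gtrsim\cL_3(G,\bG)$. Its global part rests on the assertion that representations are unique up to labelling. Whenever that is so, (a) is exactly this inequality, and (c) adds uniformity in $\bG$. For the distance to $\bM$, uniqueness is not needed. If $f_{\bG}$ has no representation with at most $N^*$ components, then $\cZ(\bG)\subseteq\bM$, and (a) gives
\[
\|f_G-f_{\bG}\|\gtrsim\inf_{H\in\bM}\cL_3(G,H)\qquad\text{for all }G\in\cM_N .
\]
Without this proviso the inequality can fail, even under weak identifiability on all of $\Theta$ (Example~\ref{ex:one}).

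\emph{(ii) The parameter rate.} In \cite{yan} the rate $\inf_{H\in\bM}\cL_3(\hG,H)=\cO_P(\sqrt{\log(n)/n})$ is deduced from a regression rate, Corollary~1, which is stated without proof. For the estimator defined there, Proposition~\ref{prop:rate} shows that $f_{\hG}$ tends to $f_{G_*}$, and (b) gives the claimed rate towards the true parameters. For the estimator with $\cK=\cM_N\setminus\cM_{N^*}$, whose natural target is $\bM$, part (b) and comment (i) give the printed rate under \eqref{eq:growth}. Under weak identifiability on $\Theta$ alone, the printed rate can fail for both estimators (Example~\ref{ex:two}).

\emph{(iii) The expert rate.} Since $\cE$ is Lipschitz in $\eta$, the fitted experts inherit the rate in (b), uniformly in $x$. An error $\epsilon$ thus requires $\cO(\epsilon^{-2})$ samples, up to a logarithm.

\section{Conclusion}

The sample complexity bound for sigmoid self-attention in the dense regime follows from an injective derivative, compactness and a Chernoff bound. The proof uses no property of the sigmoid beyond smoothness. The gate matters when weak identifiability is verified, as we do below for polynomial experts. We have not revisited the minimax lower bound of \cite{yan}, or the softmax rates of \cite{akbarian} with which the theorem is compared.

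\appendix

\section{Related Works}\label{app:related}

The model, the losses and the statement are due to Yan et al.\ \cite{yan}, who follow the analysis of linear sigmoid gates by Nguyen, Ho and Rinaldo \cite{nhr}. Voronoi losses come from Manole and Ho \cite{manole}, and independence of derivatives has been used for mixtures at least since Chen \cite{chen}. The argument by contradiction and Fatou's lemma remains in use; see, for instance, \cite{yan26}. Zhang and Zhang \cite{zhang} have found failures of inverse bounds for other gates.

That an injective map with injective derivative has a Lipschitz inverse on a compact set is standard in inverse problems; see Bourgeois \cite{bourgeois} and Alberti et al.\ \cite{alberti}. Shi \cite[Proposition~2.5]{shi} uses the local form for logistic mixtures. Our proof of Theorem~\ref{thm:main} is this argument applied to a whole level set, and it keeps the division into local and global parts found in \cite{yan}.

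Condition \eqref{eq:growth} is a Bernstein condition, and the Chernoff method on a net is a known route from such conditions to fast rates \cite{vanerven,balazs}. It replaces the appeal in \cite{yan} to van de Geer \cite{vdg}. Ghosh et al.\ \cite{ghosh} also use a cover at a single scale, to bound the prediction error of MoEs with normalized gates.

Appendix~\ref{app:additional} borrows three more ideas. Proving independence of sigmoids by isolating a complex pole goes back at least to Fefferman \cite{fefferman}; see also \cite{vlacic,shi}. Slow rates caused by a risk that is flat to fourth order are known for Fr\'echet means \cite{eltzner}. The cancellation between $A$ and $b$ in Appendix~\ref{app:sparse} was observed for softmax gates by Akbarian et al.\ \cite{akbarian}.

\section{Proofs of the Results in Sections \ref{sec:setup} and \ref{sec:main}}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}

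Let $B$ bound all the $|f_G|$, and put
\[
r_G=\|f_G-f_{\bG}\|,\qquad W_G=(Y-f_G(X))^2-(Y-f_{\bG}(X))^2,\qquad V=4B+2|\varepsilon| .
\]
Then $W_{\bG}=0$, and $\E W_G\ge\gamma r_G^2$ on $\cK$ by \eqref{eq:growth}. Factoring a difference of squares gives
\begin{equation}\label{eq:lip}
|W_G-W_{G'}|\le V\,|f_G(X)-f_{G'}(X)| .
\end{equation}

\textbf{Step 1: An exponential moment.} Let $C=\E[V^2e^{2BV}]<\infty$ and $\lambda=\min\{1,\gamma/(2C)\}$. We use $e^{-w}\le1-w+w^2e^{|w|}$, inequality \eqref{eq:lip} with $G'=\bG$, and the independence of $V$ and $X$:
\[
\E e^{-\lambda W_G}\le1-\lambda\gamma r_G^2+\lambda^2Cr_G^2\le e^{-\lambda\gamma r_G^2/2}.
\]
Hence $T(G)=\lambda\sum_{i=1}^n\big(\gamma r_G^2/2-W_G(X_i,Y_i)\big)$ satisfies $\E e^{T(G)}\le1$ for each $G\in\cK$.

\textbf{Step 2: One net.} Choose a $1/n$-net in each $\cK\cap\Theta^k$, so that their union $\cK_n$ has polynomially many points. By \eqref{eq:lip}, $T$ is Lipschitz on each $\Theta^k$, with a random constant of expectation $\cO(n)$. Jensen's inequality gives
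\[
\E\,T(\hG)\le\cO(1)+\E\max_{G\in\cK_n}T(G)\le\cO(1)+\log\sum_{G\in\cK_n}\E e^{T(G)}\lesssim\log n .
\]
Since $\hG$ fits the data at least as well as $\bG$, we also have $T(\hG)\ge n\lambda\gamma r_{\hG}^2/2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:cover}
Let $D$ and $L$ be nonnegative functions on a compact space, with $D$ continuous and $L$ bounded. If each zero of $D$ has a neighbourhood on which $D\gtrsim L$, then $D\gtrsim L$ everywhere.
\end{lemma}

\begin{proof}
Finitely many such open neighbourhoods cover the compact set $\{D=0\}$. Off their union, $D$ is bounded below by a positive constant and $L$ is bounded above.
\end{proof}

\textbf{Part (a).} Apply the lemma on $\cM_N$ to $D(G)=\|f_G-f_{\bG}\|$ and $L(G)=\inf_{H\in\cZ(\bG)}\cL_3(G,H)$. Fix a zero $H$ of $D$, that is, $H\in\cZ(\bG)$. Let $J(x)$ be the gradient of $G\mapsto f_G(x)$ at $H$.

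Weak identifiability says that the linear map $v\mapsto v\cdot J\in L^2(\mu)$ is injective. Its domain has finite dimension, so $\|v\cdot J\|\ge2\kappa|v|$ for some $\kappa>0$. The quotient
\begin{equation}\label{eq:quot}
\frac{f_G(x)-f_H(x)-(G-H)\cdot J(x)}{|G-H|}
\end{equation}
is uniformly bounded, by the Lipschitz assumption, and tends to $0$ for almost every $x$ as $G\to H$. By dominated convergence it tends to $0$ in $L^2(\mu)$. Moreover, the atoms of $H$ are distinct, so $\cA_j=\{j\}$ for $G$ near $H$. For such $G$,
\[
D(G)=\|f_G-f_H\|\ge\kappa|G-H|=\kappa\,\cL_3(G,H)\ge\kappa L(G).
\]

\textbf{Part (b).} Take $G=\hG$ in (a), and use Proposition~\ref{prop:rate} and Markov's inequality.

\textbf{Part (c).} Apply the lemma on $\cM_N\times\mathcal S$ to $\|f_G-f_H\|$ and $\cL_3(G,H)$. Both are unchanged by relabelling $G$, so it suffices to treat zeros of the form $(H_0,H_0)$. Let $J$ be the gradient at $H_0$. By the mean value theorem, \eqref{eq:quot} tends to $0$ almost everywhere when $G\ne H$ both tend to $H_0$. As in (a), it follows that $\|f_G-f_H\|\ge\kappa|G-H|=\kappa\,\cL_3(G,H)$ near $(H_0,H_0)$. \qed

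\section{Additional Results}\label{app:additional}

\subsection{Polynomial Experts}

\begin{lemma}\label{lem:poles}
Let $s_1,\dots,s_k$ be nonconstant real polynomials on $\R^d$ of degree at most two, with $s_i\ne\pm s_j$ for $i\ne j$. If polynomials $P_j,Q_j$ satisfy $\sum_j[P_j\sigma(s_j)+Q_j\sigma'(s_j)]=0$ on a nonempty open set, then they are all zero.
\end{lemma}

\begin{proof}
Suppose not, and discard the indices with $P_j=Q_j=0$. By analyticity the identity holds on $\R^d$. Choose a point at which none of the nonzero polynomials among $P_j$, $Q_j$, $s_i\pm s_j$ and $s_j-s_j(0)$ vanishes, and restrict to the line through it and the origin. We may thus assume $d=1$, and the identity extends meromorphically to $\mathbb C$. The poles of $\sigma$ are simple and lie at the odd multiples of $\mathrm i\pi$.

Let $s_1$ have the coefficient vector of largest norm. For each odd prime $m$, choose $z_m$ with $s_1(z_m)=\mathrm i\pi m$. For $j\ne1$, only finitely many $z_m$ are poles of $\sigma(s_j)$. Indeed, if $s_j=rs_1$, then $0<|r|<1$, and $rm$ is an integer for at most one prime $m$. Otherwise $\operatorname{Re}s_1(z)=\operatorname{Re}s_j(z)=0$ are two independent linear equations in $(\operatorname{Re}(z^2),\operatorname{Re}z,1)$, and at most two $z$ satisfy them.

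For large $m$, therefore, $P_1\sigma(s_1)+Q_1\sigma'(s_1)$ is regular at $z_m$, and $s_1'(z_m)\ne0$. The double pole forces $Q_1(z_m)=0$ for all these $m$, so $Q_1=0$. The simple pole then forces $P_1=0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $\cE(x,(\alpha,\beta))=(\alpha^\top x+\beta)^p$ with an integer $p\ge1$, and let the support of $\mu$ have nonempty interior. Suppose that $A_{11}>0$ and $1\le\beta<2^{1/p}$ throughout $\Theta$, and that the scores of $G_*$ are distinct. Then the estimator over $\cM_N$ satisfies $\cL_3(\hG,G_*)=\cO_P(\sqrt{\log(n)/n})$.
\end{corollary}

\begin{proof}
Since $A_{11}>0$, Lemma~\ref{lem:poles} applies to any distinct scores from $\Theta$. If $H\in\cZ(G_*)$, it shows that the experts attached to any given score have the same sum in $H$ as in $G_*$. Every expert takes a value in $[1,2)$ at $x=0$. So $H$ has exactly one component for each true score and no others. As $\beta>0$, equal experts have equal parameters, and $H$ is a relabelling of $G_*$.

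Write the true scores as $s_j$ and the true experts as $l_j^p$. A linear combination of first derivatives at $G_*$ has the form $\sum_j[\dot s_j\,l_j^p\,\sigma'(s_j)+p\,l_j^{p-1}\dot l_j\,\sigma(s_j)]$, where the polynomials $\dot s_j$ and $\dot l_j$ carry its coefficients. If it vanishes, Lemma~\ref{lem:poles} gives $\dot s_j=\dot l_j=0$. Theorem~\ref{thm:main}(b) now applies.
\end{proof}

Some restriction on $\Theta$ is needed here. Otherwise a true expert $l^p$ could be replaced by two copies of $(2^{-1/p}l)^p$ with the same score, without changing the law of the data.

\subsection{The Two Provisos Cannot Be Dropped}

In both examples $d=q=1$, $N^*=1$, $N=2$, and $\mu$ is uniform on $[0,1]$. Let $\chi_1,\dots,\chi_7$ be indicators of disjoint subintervals, scaled to have norm one. We prescribe $F$ and $\partial_\eta F$. The expert is obtained by dividing by the gate, and is taken affine in $\eta$ near each isolated admissible value. At a score $s$, the derivatives in $(A,b,c)$ span the functions $P\sigma(-s)F$ with $\deg P\le2$.

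\begin{example}[The inverse bound]\label{ex:one}
Let $\Theta=\{\theta_1,\theta_2,\theta_3\}$, where $\theta_k$ has score $kx$ and $\eta=k$. Set
\[
F(\theta_1)=\chi_1,\qquad F(\theta_2)=\chi_2,\qquad F(\theta_3)=\chi_1+\chi_2,\qquad\partial_\eta F(\theta_k)=\chi_{k+2}.
\]
Restricting to each interval and using Lemma~\ref{lem:poles} shows that all first derivatives on $\Theta$ are independent. For $G_*=(\theta_3)$, the set $\bM$ consists of $\bG=(\theta_1,\theta_2)$ and its relabelling. At $G=G_*$ we have $\|f_G-f_{\bG}\|=0$, although $\cL_3(G,\bG)>0$.
\end{example}

\begin{example}[The rate]\label{ex:two}
Let $\Theta$ consist of the components $\theta_\eta$ with score $x^2$ and $\eta\in[-1,1]\cup\{2,3\}$. Set
\begin{gather*}
F(\theta_t)=2\chi_1+t\chi_3+\tfrac12t^2\chi_4+t^2e^{tx}\chi_5\qquad(|t|\le1),\\
F(\theta_2)=2\chi_2,\qquad F(\theta_3)=2\chi_1+2\chi_2+\chi_4,\qquad\partial_\eta F(\theta_2)=\chi_6,\qquad\partial_\eta F(\theta_3)=\chi_7 .
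\end{gather*}
Consider a finite relation $\sum_\eta[P_\eta\sigma(-x^2)F(\theta_\eta)+a_\eta\partial_\eta F(\theta_\eta)]=0$. On the fifth interval it becomes
\[
\sum_{0<|t|\le1}\big[t^2P_t+a_t(2t+t^2x)(1+e^{x^2})\big]e^{tx}=0 .
\]
This extends to $\R$, and comparing growth as $x\to\infty$ gives $a_t=0$ and $P_t=0$ for $0<|t|\le1$. The intervals numbered $3,4,1,2,6,7$ then eliminate $a_0,P_3,P_0,P_2,a_2,a_3$ in turn. So weak identifiability holds on all of $\Theta$.

Let $G_*=(\theta_3)$ and $G_t=(\theta_t,\theta_2)$ for $|t|\le1$. Then
\[
\|f_{G_t}-f_{G_*}\|^2=1+t^4\big(\tfrac14+\|e^{tx}\chi_5\|^2\big).
\]
Up to labelling, every mixture other than $G_*$ and the $G_t$ is at distance at least $2$ from $f_{G_*}$. Thus $\bM$ consists of $G_0$ and its relabelling. For $\cK=\cM_2$, Proposition~\ref{prop:rate} gives $\hG=G_*$ with probability tending to one, and $\cL_3(G_*,G_0)=1$.

For $\cK=\cM_2\setminus\cM_1$, the uniform law of large numbers shows that $\hG$ is some $G_t$, up to labelling, with probability tending to one. The mean squared residual of $G_t$ minus that of $G_0$ is
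\[
\Delta_n(t)=-2t\xi_n+t^2\rho_n(t),\qquad\xi_n=\frac1n\sum_i\varepsilon_i\chi_3(X_i),
\]
where $\rho_n(t)$ is the sample mean of
\[
\chi_3^2-\chi_4^2-\varepsilon(\chi_4+2e^{tx}\chi_5)+t^2(\tfrac14\chi_4^2+e^{2tx}\chi_5^2).
\]
This variable has mean $\cO(t^2)$ and is bounded by a constant times $1+|\varepsilon|$. Taking $t=\pm n^{-1/4}$ gives $\min\Delta_n\le-2n^{-3/4}|\sqrt n\,\xi_n|+\cO_P(n^{-1})$, and $\sqrt n\,\xi_n$ converges in law to $\mathcal N(0,\nu)$. In contrast, $\sup_{|t|\le n^{-2/5}}|\Delta_n(t)|=\cO_P(n^{-4/5})$. Hence $\cL_3(\hG,G_0)>n^{-2/5}$ with probability tending to one.
\end{example}

\subsection{Sparse Regime of Gating Parameters}\label{app:sparse}

Suppose that $G_*$ has distinct atoms and that its first $\bar N\ge1$ scores are constant. With the cells $\cA_j$ generated by $G_*$, Theorems~1 and~4 of \cite{yan} assert that $\|f_G-f_{G_*}\|\gtrsim\cL_1(G,G_*)$, for the fully and the partially quadratic score respectively, where
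\[
\cL_1(G,G_*)=\sum_{j\le\bar N}\Big[\Big|\sum_{i\in\cA_j}\sigma(c_i)-\sigma(c_j^*)\Big|+\sum_{i\in\cA_j}\|\omega_i-\omega_j^*\|^2\Big]+\sum_{j>\bar N}\sum_{i\in\cA_j}|\theta_i-\theta_j^*| .
\]
Their hypotheses include unrestricted weak identifiability, so both hold vacuously as printed.

For the fully quadratic score, no condition on the expert can make the inequality true in general. Choose $c$ with $2\sigma(c)=\sigma(c_1^*)$, and let $a=\sigma''(c)/(2\sigma'(c))$. Replace the first true component by two components with expert parameter $\eta_1^*$ and scores $c\pm tx_1-at^2x_1^2$. The sum of their gates is even in $t$, and its $t^2$ coefficient vanishes. So $\|f_G-f_{G_*}\|=\cO(t^4)$, while $\cL_1\ge2t^2$. The inequality therefore fails whenever $\Theta$ contains these components for small $t$.

For the partially quadratic score, Lemma~\ref{lem:cover} proves it under hypotheses that can be met. A \emph{splitting} of $G_*$ is obtained, up to labelling, by replacing each component $j\le\bar N$ by one or more components with the same atom whose weights $\sigma(c_i)$ sum to $\sigma(c_j^*)$.

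\begin{theorem}\label{thm:sparse}
Take the partially quadratic score, and let the second derivatives of $\cE$ in $\eta$ be bounded and continuous in $\eta$, uniformly in $x$. Suppose that every member of $\cZ(G_*)$ is a splitting. Suppose also that the functions
\[
x^\alpha\,\partial_\eta^\tau\cE(x,\eta_j^*)\qquad\big(j\le\bar N,\ \ |\alpha|\text{ even},\ \ |\alpha|/2+|\tau|\le2\big),
\]
indexed by multi-indices $\alpha,\tau$, together with the first partial derivatives of $F$ at $\theta_j^*$ for $j>\bar N$, are linearly independent in $L^2(\mu)$. Then $\|f_G-f_{G_*}\|\gtrsim\cL_1(G,G_*)$ on $\cM_N$, and the estimator over $\cM_N$ satisfies $\cL_1(\hG,G_*)=\cO_P(\sqrt{\log(n)/n})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cover} and Proposition~\ref{prop:rate}, it suffices to prove the inequality for $G$ near a fixed splitting. In the cells $j\le\bar N$, expand to second order in $(A_i,\eta_i)$ about $(0,\eta_j^*)$, keeping $c_i$ fixed. In the other cells, which are singletons, expand to first order. The remainder has norm $o(\cL_1)$. By independence, the norm of the main term dominates each of its coefficients.

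For $j>\bar N$, these coefficients are the entries of $\theta_i-\theta_j^*$. Now fix $j\le\bar N$, let $i$ run over $\cA_j$, and write $w_i=\sigma(c_i)$ and $u_i=x^\top A_ix$. The coefficients of the unmixed second derivatives of $\cE$ sum to $\frac12\sum_iw_i\|\eta_i-\eta_j^*\|^2$, and the $w_i$ are bounded below. The polynomial multiplying $\cE(x,\eta_j^*)$ has homogeneous parts
\[
P_0=\sum_iw_i-\sigma(c_j^*),\qquad P_2=\sum_i\sigma'(c_i)u_i,\qquad P_4=\frac12\sum_i\sigma''(c_i)u_i^2 .
\]
It remains to bound $\sum_i\|A_i\|^2$ by the coefficients of $P_2$ and $P_4$.

Fix a unit vector $x$. Put $y_i=\sigma'(c_i)u_i$ and $S=\sum_iy_i^2/w_i$. Adjoin $y_0=-P_2$ and $w_0=1-\sum_iw_i$, which is close to $1-\sigma(c_j^*)>0$. Over $k\in\cA_j\cup\{0\}$, the $y_k$ sum to $0$ and the $w_k$ sum to $1$. The Cauchy--Schwarz inequality gives
\[
y_i^2=\Big(\sum_k(\mathbf 1_{k=i}-w_i)y_k\Big)^2\le w_i(1-w_i)\big(S+P_2^2/w_0\big).
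\]
Since $\sigma''(c_i)/\sigma'(c_i)^2=1/w_i-1/(1-w_i)$, we obtain
\[
2P_4=S-\sum_i\frac{y_i^2}{1-w_i}\ \ge\ w_0S-P_2^2/w_0 .
\]
As $P_2$ is bounded, $u_i^2\lesssim S\lesssim|P_2|+|P_4|$. Taking the supremum over unit vectors $x$ completes the proof.
\end{proof}

For instance, the hypotheses hold when $d=N^*=\bar N=1$, $\cE(x,\eta)=e^{\eta x^3}$, and $\mu$ is uniform on $[0,1]$. The listed functions are $e^{\eta_1^*x^3}$ times $1,x^2,x^4,x^3,x^5,x^6$. An identity $\sum_i\sigma(A_ix^2+c_i)e^{(\eta_i-\eta_1^*)x^3}=\sigma(c_1^*)$ extends to $\R$, and letting $x\to\pm\infty$ gives $\eta_i=\eta_1^*$ and $A_i\le0$. The sum is then strictly decreasing in $x^2$ unless every $A_i$ is zero.

\end{document}
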